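# A SHORT CONVERGENCE PROOF FOR THE LINEARIZED DUAL ISOPE ALGORITHM IN THE UNCONSTRAINED TWO-DIMENSIONAL CASE

Claude

*Autonomous unpublished manuscript*

A short proof is given of both convergence theorems of Tadej and Tatjewski (2001) for the linearized dual ISOPE algorithm. As in the original theorems, there are two set-points, gradients are exact, only the conditioning constraint is imposed, and the performance function is bounded below and has a Lipschitz continuous gradient. The decrease of the energy function is obtained by substituting two explicit points into the projection inequality. Convergence of the gradient to zero, originally stated without proof, follows from a telescoping sum. The whole original range of parameters is covered. For a sufficiently large penalty coefficient, both conclusions hold whenever the bound on the condition number exceeds $1+\sqrt2\simeq2.41$, compared with the earlier thresholds of about $3.1$ and $3.52$.

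**Keywords:** optimizing control, dual ISOPE algorithm, condition number, projection, convergence

## 1. Introduction

This paper gives a simpler convergence analysis of a dual algorithm from the ISOPE (Integrated System Optimization and Parameter Estimation) family. The method goes back to Roberts (1979), and its basic version was analyzed in (Brdyś *et al.*, 1987). It improves the set-points of a plant using an inexact model corrected by derivatives of the measured outputs. In the dual version (Brdyś and Tatjewski, 1994) these derivatives are recovered from past set-points. Each new set-point must therefore keep the condition number of a matrix of differences at or below a prescribed value $a$. Related later work is surveyed in (Marchetti *et al.*, 2016).

Tadej and Tatjewski (2001) studied the linearized dual algorithm, called ISOPEDL, in two dimensions, with exact gradients and no other constraints. They assumed a performance function bounded below with a Lipschitz continuous gradient, and a sufficiently large penalty coefficient. Their Theorem 1 states that for $a>\widehat a\simeq3.1$ an energy function decreases and the steps are square summable. Its proof treats interior and boundary solutions separately, parametrizes the boundary by an angle, divides it according to the sign of a trigonometric function, and bounds a dilation factor with the help of several drawings. Their Theorem 2 states that for $a>\widetilde a\simeq3.52$ the gradient tends to zero. Its proof was left out because of its length. No other proof of either theorem is known to the present author.

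Both theorems are proved below in the same setting. First, the analysis of cases and angles is replaced by two substitutions into one inequality (Proposition 2). Second, a quantity bounded by a multiple of the step length is shown to increase whenever the step is short relative to the gradient (Proposition 3). This gives the second theorem for every $a>1+\sqrt2$, so the separate threshold $\widetilde a$ is unnecessary.

The energy function, the description of the conditioning set by two discs, and the view of an iteration as a projection are due to Tadej and Tatjewski (2001). Whatever is needed of them is derived again here. The final summation follows a pattern familiar from trust-region methods, see, e.g. (Conn *et al.*, 2000; Bandeira *et al.*, 2014). Only two textbook facts are quoted (Bertsekas, 1995):

**(F1)** If $d$ is the point of a closed convex set $K$ nearest to $p$, then $(d-p)^Td\le(d-p)^Tx$ for all $x\in K$.

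**(F2)** If $\nabla q$ is Lipschitz continuous on $\mathbb R^2$ with constant $L$, then $q(c+x)\le q(c)+\nabla q(c)^Tx+\frac L2\|x\|^2$ for all $c,x$.

## 2. Linearized Dual ISOPE Algorithm

Let $q:\mathbb R^2\to\mathbb R$ be the differentiable performance function of the plant, and let $a>1$ and $\rho>0$ be parameters. The norm is Euclidean, and the coordinates of a vector $x$ are $x_{(1)},x_{(2)}$. The condition number $\operatorname{cond}A=\sigma_{\max}(A)/\sigma_{\min}(A)$ is taken to be infinite for singular $A$.

**Algorithm 1.** The unconstrained ISOPEDL algorithm with exact gradients:

1. Take two distinct points $c_{-1},c_0\in\mathbb R^2$.
2. For $i=0,1,\dots$, let $c_{i+1}$ be any solution $v$ of

$$
\begin{aligned}
&\text{minimize} && q(c_i)+\nabla q(c_i)^T(v-c_i)+\rho\|v-c_i\|^2\\
&\text{subject to} && \operatorname{cond}\,[\,v-c_i\quad v-c_{i-1}\,]\le a .
\end{aligned}
$$

The original initialization, $\operatorname{cond}[\,c_0-c_{-1}\ \ c_0-c_{-2}\,]\le a$, implies $c_{-1}\ne c_0$ and is thus included. The stopping test is dropped, since the theorems concern the infinite sequence.

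Write

$$
u_i=c_i-c_{i-1},\qquad p_i=-\frac{\nabla q(c_i)}{2\rho}.
$$

Completing the square shows that $u_{i+1}$ is a point nearest to $p_i$ in the *conditioning set*

$$
\mathcal D(u_i)=\{x\in\mathbb R^2:\ \operatorname{cond}[\,x\quad x+u_i\,]\le a\}.
$$

The following constants will be used:

$$
h=\frac{a^2+1}{2a},\qquad r=\frac{a^2-1}{2a},\qquad \kappa=\frac{2+\sqrt2}{r^2}. \tag{1}
$$

Note that $h^2=r^2+1$, that $r$ increases with $a$, and that $r=1$ at $a=1+\sqrt2$.

## 3. Geometric Properties of a Single Iteration

**Proposition 1.** (Tadej and Tatjewski, 2001.) *For $u=(2,0)^T$ the set $\mathcal D(u)$ is the union of the disc*

$$
\mathcal D_1=\{x:\ \|x\|^2+2x_{(1)}+2\le 2h\,x_{(2)}\}, \tag{2}
$$

*which has centre $z=(-1,h)^T$ and radius $r$, and its mirror image in the first axis.*

*Proof.* The singular values of $[\,x\ \ x+u\,]$ satisfy

$$
\sigma_{\max}^2+\sigma_{\min}^2=2\big(\|x\|^2+2x_{(1)}+2\big)>0,\qquad \sigma_{\max}\sigma_{\min}=2|x_{(2)}|.
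$$

Since $t+1/t$ increases for $t\ge1$ and $a+1/a=2h$, the constraint is equivalent to $\sigma_{\max}^2+\sigma_{\min}^2\le2h\,\sigma_{\max}\sigma_{\min}$. ■

Rotations, reflections and scalings of the plane preserve condition numbers and nearest points. Hence for every $u\neq0$ the set $\mathcal D(u)$ is non-empty, compact and does not contain $0$. All iterations are therefore well defined, and all $u_i$ are non-zero.

For the same reason, iteration $i$ may be studied in a *normalized frame*, in which $u_i$ becomes $u=(2,0)^T$ and $u_{i+1}$ becomes a point $d\in\mathcal D_1$. If $p$ is the image of $p_i$, then

$$
d\ \text{ is the projection of }p\text{ onto }\mathcal D_1,\qquad p_{(2)}\ge0. \tag{3}
$$

The inequality holds because $d_{(2)}>0$ and the mirror image of $d$ is not closer to $p$ than $d$ is.

**Proposition 2.** (Descent inequality.) *If $a\ge1+\sqrt2$, then for all $i\ge0$*

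$$
(u_{i+1}-p_i)^Tu_{i+1}\le\frac\kappa4\|u_i\|^2. \tag{4}
$$

*Proof.* In the normalized frame we must show that $\delta=(d-p)^Td$ is at most $\kappa$. We may assume $\delta>0$. Then $d\ne p$, so $d$ lies on the boundary of $\mathcal D_1$. By (F1),

$$
\delta\le(d-p)^Tx\qquad\text{for all }x\in\mathcal D_1. \tag{5}
$$

First take $x=td$ with $t=2/\|d\|^2$. This point is in $\mathcal D_1$, because replacing $d$ by $td$ multiplies both sides of the inequality in (2) by $t$. Now (5) gives $t\ge1$, i.e. $\|d\|^2\le2$. Since $d$ satisfies (2) with equality,

$$
h\,d_{(2)}=\tfrac12\|d\|^2+d_{(1)}+1\le2+\sqrt2 .
$$

Next take $x=(0,h/r^2)^T$. For this point (2) reduces to $h^2\le2r^2$, which holds as $r\ge1$. By (5) and (3),

$$
\delta\le\frac{h\,(d_{(2)}-p_{(2)})}{r^2}\le\frac{2+\sqrt2}{r^2}=\kappa. \qquad ■
$$

Proposition 2 is all that the energy estimate requires. For the gradient, we must also exclude steps that die out at a non-stationary point. The step length need not grow at every iteration near such a point, so we measure a step by a weighted sum of its components along and across the descent direction. Define

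$$
N(p,x)=\frac{p^Tx+\frac2h\,\big|\det[\,p\ \ x\,]\big|}{\|p\|},\qquad V_i=\max\{N(p_i,u_i),\,0\},
$$

with $N(0,x)=0$. Since $1+2/h\le3$,

$$
0\le V_i\le3\|u_i\|. \tag{6}
$$

**Proposition 3.** (Growth of short steps.) *Let $a>1+\sqrt2$. There is a constant $M>0$, depending only on $a$, such that if $\|p_i\|\ge M\|u_i\|$ and $\|p_{i+1}-p_i\|\le2\|u_{i+1}\|$, then*

$$
V_{i+1}\ge V_i+\frac{r-1}{4}\|u_i\|. \tag{7}
$$

*Proof.* A change of frame multiplies all terms of (7) by the same factor. We work in the normalized frame, write $p'$ for the image of $p_{i+1}$, and put $e=p/\|p\|$.

For large $\|p\|$ the point $d$ is close to $z+re$, so we first evaluate $N$ there. Using $e_{(1)}\le1$, $e_{(2)}\ge0$ and $h\ge2/h$, we get

$$
\begin{aligned}
N(e,z+re)&=r-e_{(1)}+h\,e_{(2)}+\big|2e_{(1)}+\tfrac2h e_{(2)}\big|\\
&\ge r-1+\max\big\{2e_{(1)}+\tfrac4h e_{(2)},\,0\big\}\\
&=r-1+\max\{N(p,u),\,0\}.
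\end{aligned}
$$

Since $\|u\|=2$, it remains to make $N(p',d)$ differ from $N(e,z+re)$ by at most $(r-1)/2$.

Let $m=\|z\|+r$, which bounds the norm on $\mathcal D_1$, and let $M=24m^2/(r-1)$. Then $\|p\|\ge2M>2m$, so $d=z+r(p-z)/\|p-z\|$. Each of the vectors $y=p-z$ and $y=p'$ is within $2m$ of $p$. Hence it is non-zero and satisfies

$$
\left\|\frac y{\|y\|}-e\right\|\le\frac{2\|y-p\|}{\|p\|}\le\frac{2m}M .
$$

The inner product and the determinant are bilinear and bounded by the product of the norms. Therefore

$$
|N(p',d)-N(e,z+re)|\le3\big(\|d\|+r\big)\frac{2m}M\le\frac{12m^2}M=\frac{r-1}2. \qquad ■
$$

## 4. Convergence Analysis

The assumptions of Tadej and Tatjewski (2001) on the function $q$, the parameters $a,\rho$ and a constant $B$ are:

**(A1)** $q$ is bounded below on $\mathbb R^2$,

**(A2)** $\nabla q$ is Lipschitz continuous on $\mathbb R^2$ with constant $L$,

**(A3)** $a>\widehat a$, where $\widehat a\simeq3.1$ corresponds to $r^2=1+\sqrt{14}/4$ (equivalently, $\beta_{\max}<5$),

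**(A4)** $\rho>L/(5-\beta_{\max})$,

**(A5)** $\rho(\beta_{\max}-1)/2<B<(4\rho-L)/2$.

The parameter $\beta_{\max}$ plays no part in the present argument. It is computed only to check that the original range is covered.

In the normalized frame it is defined as follows. A tangent from the origin touches $\mathcal D_1$ at $T$, and the ray from $z$ through $T$ meets the first axis at $D$. The tangent is chosen so that $D$ lies outside the segment from $-u$ to $0$. Then $\beta_{\max}=\|D-z\|/r$.

Under (A3) we have $r>1$. The slope $s$ of a tangent solves $(h+s)^2=r^2(1+s^2)$, so

$$
s=\frac{h+\sqrt2\,r}{r^2-1}\qquad\text{or}\qquad s=-\frac1{h+\sqrt2\,r}.
$$

The triangle with vertices $0,T,D$ has a right angle at $T$, and $\|T\|^2=\|z\|^2-r^2=2$. Thus $\|D-T\|=\sqrt2\,|s|$. The negative slope puts $D$ on the negative half-axis with $\|D\|^2=2+2s^2<4$, which is excluded. The positive slope gives

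$$
\beta_{\max}-1=\frac{\|D-T\|}{r}=\frac{2+\sqrt2\,h/r}{r^2-1}>\kappa .
$$

Consequently, (A3)–(A5) imply

$$
a>1+\sqrt2,\qquad \frac{\rho\kappa}2<B\le\frac{4\rho-L}2. \tag{8}
$$

**Theorem 1.** *Let $q:\mathbb R^2\to\mathbb R$ satisfy (A1) and (A2). Let $a$, $\rho>0$ and $B$ satisfy (A3)–(A5) or, more generally, (8). Put $\mathcal E(c_i,c_{i-1})=q(c_i)+B\|c_i-c_{i-1}\|^2$. Then every sequence generated by Algorithm 1 has the following properties:*

1. $\mathcal E(c_{i+1},c_i)<\mathcal E(c_i,c_{i-1})$ *for all* $i\ge0$,
2. $\sum_{i=0}^\infty\|c_{i+1}-c_i\|^2<\infty$, *and hence* $\|c_{i+1}-c_i\|\to0$.

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$
\lim_{i\to\infty}\|\nabla q(c_i)\|=0 .
$$

Both theorems are deduced from Propositions 2 and 3 in the Appendix.

They contain Theorems 1 and 2 of (Tadej and Tatjewski, 2001), for every constant $B$ admitted there. The additional hypothesis $a>\widetilde a\simeq3.52$ of the original Theorem 2 is not needed. For any $a>1+\sqrt2$ we have $\kappa<4$, and a constant $B$ satisfying (8) exists exactly when $\rho>L/(4-\kappa)$.

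## 5. Examples

The first example compares the admissible parameters under (A1) and (A2). For $a=4$, condition (A4) requires $\rho/L$ to exceed about $0.389$, whereas (8) requires about $0.330$. For $a=3$ the original theorems do not apply. Here $r=4/3$ and $\kappa\simeq1.92$, so the gradient tends to zero for every $\rho\ge L/2$.

The second example shows that the threshold $1+\sqrt2$ cannot be lowered in the first assertion of Theorem 1. Let $1<a<1+\sqrt2$, so that $r<1$, and fix any positive $L$, $\rho$ and $B$. For $t>0$ take

$$
q(c)=\tfrac L2\|c\|^2,\qquad c_{-1}=(-t-2,0)^T,\qquad c_0=(-t,0)^T.
$$

By Proposition 1, every admissible step $x$ from $c_0$ has $x_{(1)}\le r-1<0$. Hence

$$
\mathcal E(c_1,c_0)-\mathcal E(c_0,c_{-1})\ge Lt(1-r)-4B,
$$

which is positive for large $t$.

## 6. Conclusions

The convergence theory of the unconstrained two-dimensional ISOPEDL algorithm with exact gradients has been reduced to two estimates for a single iteration. The first (Proposition 2) yields the decrease of the energy function, and the second (Proposition 3) then forces the gradient to zero. Both original theorems follow, under weaker conditions on $a$, $\rho$ and $B$.

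The threshold $1+\sqrt2$ is best possible for the decrease of the energy function, but no such claim is made for the convergence of the gradient. As in the original analysis, additional set-point constraints, gradient estimation errors, higher dimensions and the algorithm without linearization are not covered.

## Appendix

**Proof of Theorem 1.** Applying (F2), (4) and (8) in turn, we obtain

$$
\begin{aligned}
q(c_{i+1})-q(c_i)&\le-2\rho\,p_i^Tu_{i+1}+\frac L2\|u_{i+1}\|^2\\
&\le-\frac{4\rho-L}2\|u_{i+1}\|^2+\frac{\rho\kappa}2\|u_i\|^2\\
&\le-B\|u_{i+1}\|^2+\frac{\rho\kappa}2\|u_i\|^2 .
\end{aligned}
$$

Since $u_i\ne0$, this gives

$$
\mathcal E(c_{i+1},c_i)-\mathcal E(c_i,c_{i-1})\le-\Big(B-\frac{\rho\kappa}2\Big)\|u_i\|^2<0 .
$$

The energy is bounded below by (A1), so summation over $i$ yields $\sum_i\|u_i\|^2<\infty$. ■

**Proof of Theorem 2.** By (8) we have $L<4\rho$, so (A2) gives

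$$
\|p_{k+1}-p_k\|\le2\|u_{k+1}\|\qquad\text{for all }k\ge0. \tag{9}
$$

Take $M$ from Proposition 3. For a given $i$, let $j\ge i$ be the first index with $\|p_j\|<M\|u_j\|$. Such an index exists. Otherwise the non-negative sequence $V_i,V_{i+1},\dots$ would be strictly increasing by (7), although it tends to zero by (6) and Theorem 1.

Summing (7) over the indices $i,\dots,j-1$ (an empty range if $j=i$) and using (6), we get

$$
\frac{r-1}4\sum_{k=i}^{j-1}\|u_k\|\le V_j\le3\|u_j\| .
$$

Hence, by (9),

$$
\|p_i\|\le\|p_j\|+2\sum_{k=i+1}^{j}\|u_k\|\le\Big(M+2+\frac{24}{r-1}\Big)\|u_j\| .
$$

Since $j\ge i$, the right-hand side tends to zero as $i\to\infty$. Thus $\nabla q(c_i)=-2\rho\,p_i\to0$. ■
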